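# Dissecting Causal Mechanism Shifts via a Single Parent Value: A Short Proof of the Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mechanism of a variable changes between two environments, the change may lie in its causal function or in its noise. The central theorem of the FANS framework (Seo et al., 2026, Theorem 3.2) separates the two cases: the residual noise is independent of the parents exactly when the shift is a noise shift. The published argument uses the implicit function theorem. We prove the criterion by three elementary equivalences, with no derivatives, densities or monotonicity. The key observation is that the map from the new noise to the residual, frozen at one parent value, is already the reparameterization that defines a noise shift. The proof also supplies a step and a case missing from the published argument. The definition of a noise shift must be read over the parent values that occur in the new environment, and we show by example that the criterion is false otherwise.

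## 1. Introduction

A causal model fitted in one environment often stops describing the data in another. Once the affected node has been located, it remains to ask what changed: the way the node responds to its parents, or the noise that drives it. Seo et al. (2026) call this task *dissection*. They solve it by inverting the old mechanism on the new data and testing whether the resulting residual is independent of the parents.

Consider a sensor that reports $X=Z+\varepsilon$ at temperature $Z$. If wear changes the reading to $Z+2\varepsilon$, the residual $X-Z=2\varepsilon$ is still independent of temperature. If a calibration fault changes it to $2Z+\varepsilon$, the residual $Z+\varepsilon$ is not. The independence criterion extends this distinction to non-additive invertible mechanisms, and the dissection stage of FANS rests on it.

This paper gives a simpler proof of the criterion and makes three contributions.

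First, we remove the calculus. The residual has a closed form, and evaluating that form at one parent value settles the harder direction. The only outside tool is Fubini's theorem.

Second, we complete the argument. The published proof infers statistical dependence from functional dependence, which is not valid in general. It also leaves out nonzero changes of the function that are classified as noise shifts. Our proof handles both points with no extra work.

Third, we determine the parent values over which the classification must be read. The original definition does not specify them.

### 1.1. Related Work

**Dissecting Causal Mechanism Shifts.** Chen et al. (2023) identify functional changes under additive noise. The criterion for non-additive models and the definition of the shift types are due to Seo et al. (2026). Their Appendix B.3 is the only earlier proof of the criterion known to us, and Section 4.1 compares it with ours.

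**Observational Equivalence.** Comparing structural equations through the independence of a candidate residual from the regressors is a classical idea in econometrics (Brown, 1983; Roehrig, 1988). Benkard and Berry (2006) showed that such a residual can be independent of the regressors while depending on them functionally. Forchini (2014) studies observational equivalence without differentiability. The composite $f_b^{-1}\circ f_a$ that we use is the *generator transform* of Xi and Bloem-Reddy (2023). They show that two models agree in distribution exactly when it carries one noise law to the other, and our last equivalence is this observation at a fixed parent value. None of these ingredients is new. Our contribution is to notice that they give the criterion once a parent value is frozen.

**Identifying Monotone Mechanisms.** A mechanism that is increasing in an independent scalar noise is identified up to a reparameterization of that noise (Matzkin, 2003; Nasr-Esfahany and Kıcıman, 2023; Nasr-Esfahany et al., 2023). These results use distribution and quantile functions to obtain a *pointwise* identity between mechanisms. Dissection needs only an identity *in distribution*, so that work can be skipped. Under the present assumptions the pointwise identity can even fail (Section 4.1).

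## 2. Preliminaries

We use the setting of Seo et al. (2026), fix one node, and drop its index. In environment $k\in\{1,2\}$, the node is generated from its parent value $z\in\mathbb R^d$ and a real noise $\varepsilon^{(k)}$ by the map

$$f^{(k)}_z(e):=g\big(h^{(k)}(z),e\big),$$

where the link $g$ is common to both environments.

Let $X$ be the node and $Z$ the vector of its parents in the base graph, both observed in environment 2. Let $P_Z$ be the law of $Z$. The noises of different nodes are independent, and the second graph is a subgraph of the acyclic base graph. Hence

$$X=f^{(2)}_Z(\varepsilon^{(2)}),\qquad \varepsilon^{(2)}\perp Z. \tag{1}$$

**Assumption 2.1** (Invertibility). Each $f^{(k)}_z$ is a bijection of $\mathbb R$. These maps and their inverses are Borel measurable jointly in $z$ and their argument.

Seo et al. require each $f^{(k)}_z$ to be a diffeomorphism (their Assumption 2.2), which is stronger; see Appendix A.2.

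**Assumption 2.2** (Separate Shifts). The function and the noise do not both change: $h^{(1)}=h^{(2)}$ or $\varepsilon^{(1)}\overset d=\varepsilon^{(2)}$.

This is their Assumption 2.8, under which the two kinds of change are analyzed as separate cases.

**Definition 2.3** (Shift Types). A node is *shifted* if its conditional law given its parents differs between the environments. The shift is a *noise shift* if there is an invertible measurable $\psi:\mathbb R\to\mathbb R$ such that

$$f^{(2)}_z(\varepsilon^{(1)})\overset d= f^{(1)}_z\big(\psi(\varepsilon^{(1)})\big) \tag{2}$$

for $P_Z$-almost every $z$. Otherwise it is a *function shift*.

Equation (2) is the condition written $\Delta h\in\mathcal T_g$ by Seo et al., where $\Delta h=h^{(2)}-h^{(1)}$. It holds with $\psi=\mathrm{id}$ when only the noise law changes. It also covers changes of $h$ that can be absorbed into the noise. They impose it for all parent values without naming a domain. We read it almost everywhere, as is usual for conditional laws, and treat the pointwise reading in Section 3.2.

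**Definition 2.4** (Residual Noise). The residual is the noise value with which the old mechanism would produce the new observation:

$$\tilde\varepsilon:=\big(f^{(1)}_Z\big)^{-1}(X).$$

## 3. Method

Assumptions 2.1 and 2.2 are in force throughout this section. Section 3.1 presents the criterion, and Section 3.2 passes from almost every parent value to every one. Full proofs are in Appendix B.

### 3.1. Dissection of Shift

Where should the map $\psi$ in (2) come from? At each parent value, running the new mechanism and then undoing the old one gives a bijection of the noise space:

$$r_z:=\big(f^{(1)}_z\big)^{-1}\circ f^{(2)}_z,\qquad\text{so that}\qquad \tilde\varepsilon=r_Z(\varepsilon^{(2)}). \tag{3}$$

If any $\psi$ works, one of these bijections does.

**Theorem 3.1** (Independence Criterion; Seo et al., 2026, Theorem 3.2). *For a shifted node,*

$$\tilde\varepsilon\perp Z\iff\text{the shift is a noise shift},$$

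$$\tilde\varepsilon\not\perp Z\iff\text{the shift is a function shift}.$$

*Proof sketch.* Independence says that almost all the maps $r_z$ send the noise to the same law. A noise shift says that they send it to the same law as some fixed bijection $\psi$. The second statement implies the first, and the first implies the second with $\psi=r_{z_0}$. See Appendix B.1.

The proof applies unchanged when the node and its noise take values in a Borel subset of $\mathbb R^m$. It therefore also covers vector-valued nodes and bijective mechanisms on finite alphabets.

### 3.2. From Almost Every to Every Parent Value

When the mechanisms are continuous in the parents, the exceptional null set can be removed from the support.

**Proposition 3.2** (Pointwise Classification). *Suppose that $g$, $h^{(1)}$ and $h^{(2)}$ are continuous. For any measurable $\psi$, equation (2) holds for $P_Z$-almost every $z$ if and only if it holds for every $z$ in the support of $Z$.*

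For continuous mechanisms, Theorem 3.1 thus holds with (2) required at every point of the support. If $Z$ has full support, as in the synthetic experiments of Seo et al., this means every $z\in\mathbb R^d$.

A noise shift in the pointwise sense is also one in the almost-everywhere sense. So the implications "noise shift $\Rightarrow$ independence" and "dependence $\Rightarrow$ function shift" hold under either reading, with no continuity or support condition.

## 4. Examples

### 4.1. Functional and statistical dependence

For a function shift, the published proof introduces the difference $\tilde\varepsilon-\varepsilon^{(2)}$ and an auxiliary equation that it solves. It checks that a partial derivative is nonzero and applies the implicit function theorem to write the difference as $\Phi(Z,\varepsilon^{(2)})$. It then argues that $\Phi$ varies with its first argument, and concludes that $\tilde\varepsilon\not\perp Z$.

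Formula (3) replaces the analytic steps, since $\Phi(z,e)=r_z(e)-e$. The concluding inference needs more than variation of $\Phi$. The following reflection example, similar to one of Nasr-Esfahany and Kıcıman (2023), shows why.

Let the parent and the noise be standard normal in both environments. Put $s(z)=1$ for $z\ge0$ and $s(z)=-1$ otherwise, and take

$$g(a,e)=ae,\qquad h^{(1)}(z)=1,\qquad h^{(2)}(z)=2s(z).$$

Then $\Phi(z,e)=(2s(z)-1)e$ varies with $z$, yet $\tilde\varepsilon=2s(Z)\varepsilon^{(2)}$ is independent of $Z$. This agrees with Theorem 3.1, because (2) holds with $\psi(e)=2e$. What matters is whether the *law* of $r_z(\varepsilon^{(2)})$ varies with $z$, and our proof works with that law directly.

The same model shows that Assumption 2.2 is needed. If the second noise is also changed to $\mathcal N(1,1)$, then (2) still holds, but $\mathbb E[\tilde\varepsilon\mid Z]=2s(Z)$ is not constant.

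### 4.2. Parent values that do not occur

Take standard normal noise in both environments, and let

$$g(a,e)=a+e,\qquad h^{(1)}(z)=0,\qquad h^{(2)}(z)=1+b(z).$$

Comparing means shows that a single $\psi$ can satisfy (2) on a set of parent values only if $b$ is constant on that set. Consider two cases, each with the same parent law in both environments.

- **Case 1 (smooth, restricted support).** $Z$ is uniform on $[-1,0]$, with $b(z)=e^{-1/z}$ for $z>0$ and $b(z)=0$ otherwise.
- **Case 2 (discontinuous, full support).** $Z$ is standard normal and $b=\mathbf 1_{\{0\}}$.

In both cases the node is shifted, and $\tilde\varepsilon=\varepsilon^{(2)}+1$ almost surely, so $\tilde\varepsilon\perp Z$. Yet no $\psi$ satisfies (2) on all of $\mathbb R$. The criterion is therefore false if (2) is demanded at every $z\in\mathbb R^d$ without further conditions. Neither continuity nor the restriction to the support can be dropped from Proposition 3.2.

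Both cases generate the same data distributions as $b\equiv0$, which is a noise shift under any reading. No criterion based on the data could recover the unrestricted classification.

## 5. Conclusion

The independence criterion follows from writing the residual as $r_Z(\varepsilon^{(2)})$ and choosing $\psi=r_{z_0}$. This proves both directions together and needs only measurable invertibility of the mechanisms.

**Limitations and future work.** Like the original theorem, ours concerns the exact residual, a known base graph and independent noises. We do not address the detection stage of FANS, the error of the fitted flow, or the separation of function-only from simultaneous shifts. A quantitative version, bounding the distance to a noise shift by a measure of residual dependence, would be a natural next step.

## A. Notation and Preliminaries

### A.1. Notation

| Here | Seo et al. (2026) | Meaning |
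| --- | --- | --- |
| $X$, $Z$ | $X_j^{(2)}$, $\mathrm{PA}_j^{(2)}$ | Node and parents in environment 2 |
| $f^{(k)}_z$ | $g_j(h_j^{(k)}(\mathbf{pa}),\cdot)$ | Mechanism at a fixed parent value |
| $\tilde\varepsilon$ | $\tilde\varepsilon_j^{(2)}$ | Residual noise |
| Condition (2) | $\Delta h_j\in\mathcal T_{g_j}$ | The change can be absorbed into the noise |

Below, "a.e." always refers to $P_Z$.

### A.2. Preliminaries

We include two routine facts for completeness.

**Independence and conditional laws.** *If $\varepsilon\perp Z$ and $(z,e)\mapsto r_z(e)$ is Borel, then $r_Z(\varepsilon)\perp Z$ if and only if $r_z(\varepsilon)$ has the same law for a.e. $z$.*

By Fubini's theorem, for every Borel set $A$ and every $t$,

$$\Pr\big(Z\in A,\ r_Z(\varepsilon)\le t\big)=\int_A\Pr\big(r_z(\varepsilon)\le t\big)\,dP_Z(z).$$

If the law of $r_z(\varepsilon)$ is a.e. constant, the right side factorizes, which gives independence. Conversely, under independence the left side equals $P_Z(A)\Pr(r_Z(\varepsilon)\le t)$ for all $A$. The integrand then equals $\Pr(r_Z(\varepsilon)\le t)$ a.e. After discarding one null set for each rational $t$, the distribution functions agree at all rationals, and hence everywhere. In $\mathbb R^m$, read $\le$ coordinatewise.

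**The original model satisfies Assumption 2.1.** There $g$ is differentiable and $h^{(k)}$ is measurable, as in any structural causal model. So $f_z(e):=f_z^{(k)}(e)$ is jointly Borel. Each $f_z$ is a diffeomorphism of $\mathbb R$, hence strictly monotone, and

$$f_z^{-1}(x)\le t\iff\big(x-f_z(t)\big)\big(f_z(1)-f_z(0)\big)\le0.$$

The inverse is therefore jointly Borel too.

## B. Proofs

### B.1. Proof of Theorem 3.1

The second assertion follows from the first by negating both sides, so we prove the first.

If $h^{(1)}=h^{(2)}$, both sides are true: $\tilde\varepsilon=\varepsilon^{(2)}\perp Z$, and (2) holds with $\psi=\mathrm{id}$.

Otherwise, by Assumption 2.2, $\varepsilon:=\varepsilon^{(2)}$ has the law of $\varepsilon^{(1)}$ and may replace it in (2). Since $\tilde\varepsilon=r_Z(\varepsilon)$ and $\varepsilon\perp Z$,

$$
\begin{aligned}
\tilde\varepsilon\perp Z
&\iff r_z(\varepsilon)\text{ has the same law for a.e. }z\\
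&\iff \text{for some invertible measurable }\psi,\quad r_z(\varepsilon)\overset d=\psi(\varepsilon)\ \text{ for a.e. }z\\
&\iff \text{for some invertible measurable }\psi,\quad f^{(2)}_z(\varepsilon)\overset d=f^{(1)}_z(\psi(\varepsilon))\ \text{ for a.e. }z.
\end{aligned}
$$

1. The first equivalence holds because the law of $r_z(\varepsilon)$ is the conditional law of $\tilde\varepsilon$ given $Z=z$ (Appendix A.2).
2. In the second, "$\Leftarrow$" is immediate. For "$\Rightarrow$", choose any $z_0$ at which the common law is attained and take the bijection $\psi=r_{z_0}$.
3. The third follows by applying $f^{(1)}_z$, or its inverse, to both sides.

The last line of the display is the definition of a noise shift. $\square$

### B.2. Proof of Proposition 3.2

Fix $\psi$, and let $D$ be the set of $z$ at which (2) holds. Suppose $z_n\in D$ and $z_n\to z$. By continuity, each side of (2) at $z_n$ converges pointwise on the sample space, and hence in distribution, to the same side at $z$. Limits in distribution are unique, so $z\in D$. Thus $D$ is closed. A closed subset of $\mathbb R^d$ has $P_Z$-probability one exactly when it contains the support of $Z$. $\square$
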